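\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\nop}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ntr}[1]{\lVert#1\rVert_{\mathrm{tr}}}
\newcommand{\nf}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\muon}{\textsc{Muon}}
\newcommand{\lion}{\textsc{Lion}}
\newcommand{\lionk}{\textsc{Lion}-$\cK$}
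\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{\muon{}'s Spectral Norm Constraints Turn Deep Linear Convolutional Networks into Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\muon{} with decoupled weight decay implicitly bounds the spectral norm of every weight matrix~\cite{CLL25}. We determine what these separate bounds do to a whole network, for linear weight-sharing architectures of any depth. These include multi-channel convolutional networks, graph networks and tensor trains. Above an explicit width, the feasible networks fill out exactly one ball of the network's Gaussian process kernel. Above a second explicit width, which cannot be lowered in general, every constrained local minimum is global for every differentiable convex loss. We also prove that the KKT score of \cite{CLL25} bounds the global optimality gap, up to a factor that depends only on the depth, the weight decay and the conditioning of the hidden features. It follows that \muon{} reaches the global optimum unless its features collapse. Finally, among all \lionk{} optimizers with orthogonally invariant $\cK$, only rescalings of \muon{} have an implicit objective without spurious local minima at every depth.
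\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The choice of optimizer affects which problem a neural network ends up solving. The \lionk{} framework~\cite{CLLL24} makes this precise: combining a subgradient of a convex function $\cK$ with decoupled weight decay adds a regularizer determined by the conjugate $\cK^*$. Chen, Li and Liu~\cite{CLL25} identified \muon{}~\cite{JJB24} with the case where $\cK$ is the nuclear norm. Its regularizer is then a hard bound on the spectral norm of each weight matrix, and its guarantees concern the Karush--Kuhn--Tucker (KKT) points of the constrained problem.

This describes the layers one at a time. It does not say which functions remain available, or whether the constraints create traps. Both questions have substance even without activation functions. Ordinary weight decay creates spurious local minima in deep linear networks~\cite{ZLM22}. On a linear convolutional network with only two layers, its effect in function space is already described by a semidefinite program~\cite{JRG22}.

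In this paper, we ask what \muon{}'s constraints amount to once the layers are composed, and whether any other choice of $\cK$ composes as well. Our contributions are as follows; Section~\ref{sec:results} gives more detail.

\paragraph{The constraints define a kernel ball.} For networks built from linear weight-sharing layers, we identify the feasible set in function space exactly (Theorem~\ref{thm:ball}). For convolutions, it is a path-count weighted ball of end-to-end filters, in closed form at every depth and kernel size.

\paragraph{No spurious local minima.} Above an explicit width, all constrained local minima are global (Theorem~\ref{thm:local}). Removing one channel from any one hidden layer can destroy this property (Proposition~\ref{prop:sharp}).

\paragraph{From the KKT score to global optimality.} We prove a dimension-free error bound for the KKT score (Theorem~\ref{thm:score}) and derive global convergence guarantees for \muon{} (Theorem~\ref{thm:convergence} and Corollary~\ref{cor:dense}).

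\paragraph{A characterization of \muon{} within \lionk{}.} Every other orthogonally invariant convex $\cK$ creates spurious local minima at all large depths, even in fully connected networks with $2\times2$ layers (Theorem~\ref{thm:converse}).

\section{Related work}\label{sec:related}

\paragraph{Landscapes of linear networks.} Unconstrained fully connected linear networks have no spurious local minima for the square loss~\cite{Kaw16}. Laurent and von Brecht~\cite{LvB18} proved the same for all differentiable convex losses, provided no hidden layer is narrower than both the input and the output; see also \cite{TKB20}. Theirs is the closest earlier result. We borrow its idea of applying first-order conditions at many nearby parameters that compute the same function. Its perturbations need not respect an active spectral constraint, however, and in our problem the gradient in function space need not vanish at the optimum. We use different perturbations and follow the constraint multipliers through the layers. Letting the radius grow in Theorem~\ref{thm:local} recovers their result for convex losses. Spare units also underlie the criteria of \cite{HV15}, which need a regularizer with the same degree of homogeneity as the network. Single-channel linear convolutional networks can have spurious local minima~\cite{KMMT22}.

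\paragraph{Weight norms in function space.} Euclidean weight norms on linear convolutional networks with full-size kernels induce sparsity in frequency~\cite{GLSS18}. Smaller kernels and multiple channels are treated in \cite{JRG22,DKS21}. Bietti and Mairal~\cite{BM19} bound the kernel norm of a convolutional network by the spectral norms of its layers. The easy inclusion in Theorem~\ref{thm:ball} is a bound of this type. For the reverse inclusion we adapt the sequential orthogonalization of tensor trains~\cite{Ose11}.

\paragraph{Recent work on \muon{}.} The Frank--Wolfe interpretation of \muon{} is developed in \cite{PXA25,SW25}. Gronich and Vardi~\cite{GV26} obtain KKT points of a spectral margin problem for smooth homogeneous networks. The dynamics on matrix factorizations are studied in \cite{MHCC26,RSK26}. The papers \cite{QL26,BMSM26} point out that orthogonalizing a flattened kernel does not follow the operator norm of the convolution. Our results identify the geometry that flattening does produce in linear networks. We know of no earlier result on the local minima of \muon{}'s constrained problem for these architectures.

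\section{Main results}\label{sec:results}

Fix a depth $D\geq2$, an input matrix $H_0\in\R^{w_0\times N_0}$, and matrices $A_{l,j}\in\R^{N_{l-1}\times N_l}$ for $1\leq l\leq D$ and $1\leq j\leq k_l$. A \emph{weight-sharing network} computes
\begin{equation}\label{eq:network}
H_l=\sum_{j=1}^{k_l}X_{l,j}H_{l-1}A_{l,j},\qquad X_l=\begin{pmatrix}X_{l,1}&\cdots&X_{l,k_l}\end{pmatrix}\in\R^{w_l\times k_lw_{l-1}}.
\end{equation}
The $w_l$ rows of $H_l$ are channels, and its columns index samples and positions. Layers $1,\dots,D-1$ are \emph{hidden}, and $c:=w_D$ is the number of outputs. In a convolution, $A_{l,j}$ selects the $j$th tap. Up to the order of its columns, $X_l$ is then the flattened kernel that the standard implementation of \muon{} orthogonalizes.

For a convex loss $\cL$ and weight decay $\lambda>0$, the implicit problem of \cite{CLL25} is
\begin{equation}\label{eq:problem}
\cF_{\mathrm{opt}}:=\min_{X\in\ball}\cF(X),\qquad\cF(X):=\cL(H_D),\qquad\ball:=\Big\{(X_1,\dots,X_D):\max_l\nop{X_l}\leq\tfrac1\lambda\Big\}.
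\end{equation}
Its KKT points are the points of $\ball$ at which the KKT score vanishes, where the score is
\begin{equation}\label{eq:score}
\cS(X):=\sum_{l=1}^D\Big(\ntr{\nabla_{X_l}\cF(X)}+\ip{\lambda X_l}{\nabla_{X_l}\cF(X)}\Big).
\end{equation}

Our results involve the kernel matrices
\[
\Theta_0:=H_0^\top H_0,\qquad\Theta_l:=\sum_jA_{l,j}^\top\Theta_{l-1}A_{l,j}.
\]
If each $X_l$ has independent $\mathcal N(0,1/w_l)$ entries, then $\Theta_l=\mathbb E[H_l^\top H_l]$. Thus $\Theta_D$ is the Gaussian process kernel of the architecture. Each hidden layer has two associated dimensions,
\begin{equation}\label{eq:dimensions}
n_l:=\rank\Theta_l,\qquad m_l:=c\cdot\dim\spn\{A_{l+1,j_{l+1}}\cdots A_{D,j_D}\}.
\end{equation}
The first counts the features that can reach layer $l$, and the second bounds the number that later layers can read. In a convolutional network, $m_l$ does not grow with the sample size or the number of input channels.

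\begin{theorem}[Informal, see Theorems~\ref{thm:ball} and \ref{thm:local}]
If all hidden widths satisfy $w_l\geq\min(n_l,m_l)$, then \eqref{eq:problem} has the same feasible outputs and the same value as the convex problem
\[
\min_H\cL(H)\quad\text{s.t.}\quad H^\top H\preceq\lambda^{-2D}\Theta_D.
\]
If they satisfy $w_l\geq m_l$, then every local minimizer of \eqref{eq:problem} is global.
\end{theorem}

Not every KKT point is optimal, since $X=0$ is always one. To measure how far the hidden features are from collapsing, we set
\begin{equation}\label{eq:alpha}
\alpha(X):=\max\{a\in[0,1]:H_l^\top H_l\succeq a\lambda^{-2l}\Theta_l\text{ for all }1\leq l<D\}.
\end{equation}

\begin{theorem}[Informal, see Theorems~\ref{thm:score} and \ref{thm:convergence}]
Every $X\in\ball$ satisfies
\[
\alpha(X)\big(\cF(X)-\cF_{\mathrm{opt}}\big)\leq\frac{4D}{\lambda}\cS(X).
\]
With square-summable step sizes $\eta_t$ and summable step-weighted noise, the loss of \muon{} tends to $\cF_{\mathrm{opt}}$ whenever $\sum_t\eta_t\alpha(X^t)=\infty$.
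\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:converse}]
Let $\cK$ be convex and orthogonally invariant on $n\times n$ matrices, with $n\geq2$. The \lionk{} objective of a deep linear network has no spurious local minima, for all depths and all smooth convex losses, if and only if $\cK-\cK(0)$ is a multiple of the nuclear norm.
\end{theorem}

Sections~\ref{sec:kernel}--\ref{sec:converse} contain the formal statements and their proofs.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} We write $\ip XY=\Tr(X^\top Y)$, and we use $\nop\cdot$, $\ntr\cdot$ and $\nf\cdot$ for the spectral, nuclear and Frobenius norms. The Euclidean norm of a vector is $|\cdot|$. A matrix $U$ is a \emph{contraction} if $U^\top U\preceq I$ and an \emph{isometry} if $U^\top U=I$. The maximum of $\ip GU$ over contractions $U$ is $\ntr G$. It is attained at $\msgn(G):=(GG^\top)^{-1/2}G$, where the inverse is a pseudoinverse. A local minimizer is \emph{spurious} if it is not global.

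\begin{fact}\label{fact:factor}
Let $\Xi$ have full row rank. Then $H^\top H\preceq\Xi^\top\Xi$ if and only if $H=U\Xi$ for a contraction $U$. If $H^\top H=\Xi^\top\Xi$, then $U$ is an isometry.
\end{fact}

Indeed, the inequality forces $\ker\Xi\subseteq\ker H$, so we can take $U=H\Xi^+$, where $\Xi^+$ is the pseudoinverse. The next lemma describes contractions with a small score. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:polar}
Let $W$ be a contraction and let $G$ have the same size. Put $\Lambda=(GG^\top)^{1/2}$, $O=\msgn(G)$ and $s=\ntr G-\ip GW$. Then each of
\[
\nf{\Lambda^{1/2}(W-O)}^2,\qquad\nf{\Lambda^{1/2}(I-OW^\top)}^2,\qquad\Tr\big(\Lambda O(I-W^\top W)O^\top\big)
\]
is at most $2s$. In particular, $s=0$ implies $G=\Lambda W$ and $\Lambda=GW^\top$.
\end{lemma}

\subsection{Assumptions}

\begin{assumption}\label{ass:convex}
The loss $\cL:\R^{c\times N_D}\to\R$ is convex and differentiable, and $\Theta_D\neq0$.
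\end{assumption}

Assumption~\ref{ass:convex} is in force throughout. Its last condition only excludes networks whose output is identically zero. The next assumption is needed only in Section~\ref{ssec:convergence}.

\begin{assumption}\label{ass:smooth}
The gradient $\nabla\cL$ is Lipschitz on bounded sets.
\end{assumption}

\section{Background on weight-sharing networks}\label{sec:networks}

The model \eqref{eq:network} covers several familiar architectures, and their layers may be mixed.
\begin{itemize}
\item \textbf{Fully connected networks} have $k_l=1$ and $A_{l,1}=I$, so $m_l=c$.
\item \textbf{Convolutional networks} may have any spatial dimension. Strides, dilations, zero or circular padding, and average pooling are absorbed into the $A_{l,j}$.
\item \textbf{Graph convolutional networks} take the $A_{l,j}$ to be powers of an adjacency matrix.
\item \textbf{Tensor train models} take $A_{l,j}$ to be diagonal, holding the $j$th feature of the $l$th coordinate of each sample. These models are nonlinear in their input.
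\end{itemize}
Different radii for different layers can also be absorbed into the $A_{l,j}$.

\subsection{Normal form}

We pass to coordinates in which every kernel is the identity. Choose $\Xi_l\in\R^{n_l\times N_l}$ with $\Xi_l^\top\Xi_l=\Theta_l$, where $n_l=\rank\Theta_l$ for $0\leq l\leq D$. The vertical stack of the matrices $\Xi_{l-1}A_{l,j}$ has Gram matrix $\Theta_l$. Fact~\ref{fact:factor} therefore gives matrices $B_{l,j}\in\R^{n_{l-1}\times n_l}$ with
\begin{equation}\label{eq:B}
\Xi_{l-1}A_{l,j}=B_{l,j}\Xi_l,\qquad\sum_jB_{l,j}^\top B_{l,j}=I.
\end{equation}
It also gives an isometry $U_0$ with $H_0=U_0\Xi_0$. Put $W_l:=\lambda X_l$ and define
\begin{equation}\label{eq:U}
Z_l:=\begin{pmatrix}U_{l-1}B_{l,1}\\\vdots\\U_{l-1}B_{l,k_l}\end{pmatrix},\qquad U_l:=W_lZ_l=\sum_jW_{l,j}U_{l-1}B_{l,j}.
\end{equation}
By induction, $\lambda^lH_l=U_l\Xi_l$. Hence $\cF(X)=f(U_D)$, where $f(U):=\cL(\lambda^{-D}U\Xi_D)$ is convex and differentiable. Feasibility means that every $W_l$ is a contraction. In that case \eqref{eq:B} shows that every $Z_l$ and $U_l$ is a contraction too.

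Let $\cB_l$ be the span of the products $B_{l+1,j_{l+1}}\cdots B_{D,j_D}$, with $\cB_D=\R I$. Such a product equals $\Xi_lA_{l+1,j_{l+1}}\cdots A_{D,j_D}\Xi_D^+$, so $c\dim\cB_l\leq m_l$ for hidden $l$. For $V\in\R^{c\times n_D}$, let $\cR_l(V)\subseteq\R^{1\times n_l}$ be the span of the rows of all $VB^\top$ with $B\in\cB_l$. Then
\begin{equation}\label{eq:R}
\dim\cR_l(V)\leq\min(n_l,m_l)\quad(1\leq l<D),\qquad\cR_l(V)B_{l,j}^\top\subseteq\cR_{l-1}(V)\quad(1\leq l\leq D).
\end{equation}

\subsection{Gradients and the KKT score}

Backpropagation through \eqref{eq:U} reads
\begin{equation}\label{eq:backprop}
E_D:=-\nabla f(U_D),\qquad E_{l-1}:=\sum_jW_{l,j}^\top E_lB_{l,j}^\top,\qquad G_l:=E_lZ_l^\top,
\end{equation}
and $\nabla_{X_l}\cF=-\lambda G_l$. We write
\[
\Lambda_l:=(G_lG_l^\top)^{1/2},\qquad O_l:=\msgn(G_l),\qquad s_l:=\ntr{G_l}-\ip{G_l}{W_l}.
\]
Then $\cS(X)=\lambda\sum_ls_l$, and every $s_l$ is nonnegative on $\ball$. At a local minimizer, first-order optimality over the convex set $\ball$ gives $s_l=0$ for all $l$. Finally, $f$ is convex and every feasible $U_D$ is a contraction, so
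\begin{equation}\label{eq:gap}
\cF(X)-\cF_{\mathrm{opt}}\leq\ntr{E_D}-\ip{E_D}{U_D}.
\end{equation}

\section{\muon{} meets kernel machines}\label{sec:kernel}

\begin{theorem}\label{thm:ball}
Every $X\in\ball$ satisfies $H_D^\top H_D\preceq\lambda^{-2D}\Theta_D$. If $w_l\geq\min(n_l,m_l)$ for all hidden layers, then every $H\in\R^{c\times N_D}$ with $H^\top H\preceq\lambda^{-2D}\Theta_D$ is the output of some $X\in\ball$.
\end{theorem}

\begin{proof}
The first claim holds because $U_D$ is a contraction. For the second, Fact~\ref{fact:factor} shows that it suffices to realize an arbitrary contraction $V$ as $U_D$. Put $V_0=U_0$ and $V_D=V$. For hidden $l$, choose $V_l\in\R^{w_l\times n_l}$ whose nonzero rows form an orthonormal basis of $\cR_l(V)$. This is possible by \eqref{eq:R}.

Suppose $U_{l-1}=V_{l-1}$, and choose the contraction $W_l=V_lZ_l^\top$. The rows of $V_lB_{l,j}^\top$ lie in $\cR_{l-1}(V)$, on which $V_{l-1}^\top V_{l-1}$ acts as the identity. Therefore
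\[
U_l=V_lZ_l^\top Z_l=\sum_jV_lB_{l,j}^\top V_{l-1}^\top V_{l-1}B_{l,j}=V_l\sum_jB_{l,j}^\top B_{l,j}=V_l.
\]
Induction gives $U_D=V$.
\end{proof}

\begin{remark}
If $w_l\geq n_l$, the same proof works with arbitrary isometries $V_l$. One choice of hidden layers, made without seeing the labels, is then optimal for every loss. In this sense, \eqref{eq:problem} gives no reward for learning features.
\end{remark}

\subsection{Convolutional networks}

Consider one-dimensional convolutions with stride one and kernel size $k$. Write $X_l(z)=\sum_{j=1}^kX_{l,j}z^{j-1}$. The end-to-end filter is $\sum_sP_sz^s=X_D(z)\cdots X_1(z)$. Let $\nu(s)$ be the coefficient of $z^s$ in $(1+z+\dots+z^{k-1})^D$, which counts the sequences of taps with total offset $s$.

\begin{corollary}\label{cor:conv}
Suppose $w_l\geq\min\{w_0(l(k-1)+1),\ c((D-l)(k-1)+1)\}$ for all hidden layers. A filter is realized by some $X\in\ball$ if and only if
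\[
\sum_{s=0}^{D(k-1)}\frac{P_sP_s^\top}{\nu(s)}\preceq\lambda^{-2D}I.
\]
\end{corollary}

\begin{proof}
Take $H_0=I$, and let $H_l$ list the coefficients of $X_l(z)\cdots X_1(z)$ side by side. Then $A_{l,j}$ shifts by $j-1$ blocks. The two numbers in the hypothesis are $n_l$ and $m_l$, and $\Theta_D$ is block diagonal with blocks $\nu(s)I$. The condition of Theorem~\ref{thm:ball} is equivalent to $H\Theta_D^{-1}H^\top\preceq\lambda^{-2D}I$.
\end{proof}

With one output and the square loss, \eqref{eq:problem} is thus weighted ridge regression in its constrained form. Since $\nu/k^D$ is the law of a sum of $D$ independent uniform taps, $\nu$ approaches a Gaussian window of variance $D(k^2-1)/12$. The constraints favor filters concentrated near the center of the receptive field.

\section{Landscape and convergence analysis of \muon{}}\label{sec:landscape}

A convex set of functions does not by itself rule out spurious local minima in the weights. Our analysis has four parts.
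\begin{itemize}
\item Section~\ref{ssec:kkt} relates the multipliers of adjacent layers at a KKT point.
\item Section~\ref{ssec:local} applies these relations to a family of equivalent networks to show that local minima are global.
\item Section~\ref{ssec:score} proves an approximate version of the relations and obtains the error bound.
\item Section~\ref{ssec:convergence} combines the error bound with a descent inequality for \muon{}.
\end{itemize}

\subsection{KKT points of weight-sharing networks}\label{ssec:kkt}

\begin{lemma}\label{lem:kkt}
At a KKT point of \eqref{eq:problem}, every layer satisfies
\begin{equation}\label{eq:kkt}
E_lB_{l,j}^\top U_{l-1}^\top=\Lambda_lW_{l,j},\qquad E_lU_l^\top=\Lambda_l.
\end{equation}
For $l\geq2$, we also have
\begin{equation}\label{eq:balance}
\Lambda_{l-1}=\sum_jW_{l,j}^\top\Lambda_lW_{l,j},
\end{equation}
and the rows of each $\Lambda_lW_{l,j}$ lie in the row space of $\Lambda_{l-1}$.
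\end{lemma}

\begin{proof}
Lemma~\ref{lem:polar} gives $G_l=\Lambda_lW_l$ and $G_lW_l^\top=\Lambda_l$, which are the two identities in \eqref{eq:kkt}. Multiplying the recursion \eqref{eq:backprop} for $E_{l-1}$ on the right by $U_{l-1}^\top$ gives \eqref{eq:balance}. The summands in \eqref{eq:balance} are positive semidefinite, so $\ker\Lambda_{l-1}\subseteq\ker(\Lambda_lW_{l,j})$.
\end{proof}

\subsection{Local minima are global}\label{ssec:local}

\begin{theorem}\label{thm:local}
If $w_l\geq m_l$ for all hidden layers, then every local minimizer of \eqref{eq:problem} is global.
\end{theorem}

\begin{proof}
Let $W=(W_1,\dots,W_D)$ be a local minimizer, written in normal form.

\emph{Step 1: two kinds of hidden layer.} Let $\cT_l$ be the linear map computed by the layers after $l$. That is, $\cT_D$ is the identity and
\[
\cT_{l-1}(U)=\cT_l\Big(\sum_jW_{l,j}UB_{l,j}\Big).
\]
Then $U_D=\cT_0(U_0)$, and $E_l=\cT_l^*(E_D)$, where $\cT_l^*$ is the adjoint. Fix a hidden layer $l$ and a basis $B^{(1)},\dots,B^{(d)}$ of $\cB_l$. There are $C_i\in\R^{c\times w_l}$ with
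\begin{equation}\label{eq:readout}
\cT_l(U)=\sum_{i=1}^dC_iUB^{(i)},\qquad E_l=\sum_{i=1}^dC_i^\top E_DB^{(i)\top}.
\end{equation}
In particular, the rows of $E_l$ lie in $\cR_l:=\cR_l(E_D)$, which is also true for $l=D$. The vertical stack of the $C_i$ has $cd\leq m_l\leq w_l$ rows and $w_l$ columns. Hence one of two cases holds.
\begin{itemize}
\item The layer is \emph{tight}: the stack is square and invertible. By \eqref{eq:readout}, the rows of $E_l$ then span $\cR_l$.
\item The layer is \emph{loose}: some unit vector $v_l$ satisfies $C_iv_l=0$ for all $i$. Then $\cT_l(v_lr)=0$ for every row vector $r$, and $v_l^\top E_l=0$.
\end{itemize}

\emph{Step 2: a family of local minimizers.} Fix a small $\epsilon>0$. For a loose layer, put
\[
\cW_l:=\{W_l+v_lr:\ |r|<\epsilon,\ \nop{W_l+v_lr}\leq1\}.
\]
For tight layers and for $l=D$, put $\cW_l:=\{W_l\}$. Let $\cW:=\prod_l\cW_l$. Quantities computed at $W',W''\in\cW$ carry the corresponding primes.

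Downward induction gives $\cT'_l=\cT_l$ for all $l$. Hence $U'_D=U_D$ and $E'_l=E_l$. If $\epsilon$ is small enough, every $W'\in\cW$ lies in an open neighborhood on which $W$ is minimal, and it has the same loss. It is therefore a local minimizer, and Lemma~\ref{lem:kkt} applies to it.

At a loose layer, \eqref{eq:kkt} and $v_l^\top E_l=0$ give $\Lambda_lv_l=0$. Also $\Lambda'_D=E_DU_D^\top=\Lambda_D$. Applying \eqref{eq:balance} downward, we obtain
\begin{equation}\label{eq:constant}
\Lambda'_l=\Lambda_l\quad\text{and}\quad\Lambda_lW'_l=\Lambda_lW_l\qquad\text{for all }l\text{ and all }W'\in\cW.
\end{equation}

We next show that, at a loose layer, the rows of the matrices in $\cW_l$ span all row vectors. Otherwise, some unit vector $x$ is annihilated by all of these matrices, including $W_l$. Consider $\widehat W=(I-v_lv_l^\top)W_l+v_lx^\top$. It is a contraction, since
\[
\widehat W^\top\widehat W\preceq W_l^\top W_l+xx^\top\preceq(I-xx^\top)+xx^\top=I.
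\]
For small $\theta>0$, the matrix $(1-\theta)W_l+\theta\widehat W$ belongs to $\cW_l$. It maps $x$ to $\theta v_l\neq0$, a contradiction.

\emph{Step 3: induction from the input.} Let $\cV_l$ be the span of the rows of all $U'_l$ with $W'\in\cW$. We prove
\begin{align}
E_l&=\Lambda_lU'_l\quad\text{for all }W'\in\cW&&(1\leq l\leq D),\label{eq:ind1}\\
\cR_l&\subseteq\cV_l&&(0\leq l<D).\label{eq:ind2}
\end{align}
The inclusion \eqref{eq:ind2} holds for $l=0$ because $U_0$ has full column rank. Assume both claims at all indices below $l$. We first show that, for all $W',W''\in\cW$,
\begin{equation}\label{eq:cross}
\Lambda_lW_{l,j}U'_{l-1}U''^{\top}_{l-1}=\Lambda_lW_{l,j}.
\end{equation}
For $l=1$, this follows from $\Lambda_1W_{1,j}=E_1B_{1,j}^\top U_0^\top$ and $U_0^\top U_0=I$. For $l\geq2$, we use \eqref{eq:ind1} at $W'$ and \eqref{eq:kkt} at $W''$ to get
\[
\Lambda_{l-1}U'_{l-1}U''^{\top}_{l-1}=E_{l-1}U''^{\top}_{l-1}=\Lambda_{l-1}.
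\]
The last assertion of Lemma~\ref{lem:kkt} then gives \eqref{eq:cross}.

Now fix $W'$ and put
\[
\Delta_j:=E_lB_{l,j}^\top-\Lambda_lW_{l,j}U'_{l-1}.
\]
By \eqref{eq:kkt}, \eqref{eq:constant} and \eqref{eq:cross}, we have $\Delta_jU''^{\top}_{l-1}=0$ for every $W''\in\cW$. So the rows of $\Delta_j$ are orthogonal to $\cV_{l-1}$. They also lie in $\cV_{l-1}$, by \eqref{eq:R} and \eqref{eq:ind2} at index $l-1$. Thus $\Delta_j=0$. Multiplying by $B_{l,j}$, summing over $j$, and using \eqref{eq:B} and \eqref{eq:constant} gives \eqref{eq:ind1} at index $l$.

It remains to prove \eqref{eq:ind2} at a hidden index $l$. If the layer is tight, the rows of $E_l$ span $\cR_l$, so the inclusion follows from \eqref{eq:ind1}. Suppose it is loose. In $U'_l=W'_lZ'_l$, the two factors vary independently over $\cW$. By Step 2, $\cV_l$ contains $yZ'_l$ for every row vector $y$, and hence contains $\cV_{l-1}B_{l,j}$ for every $j$. Any $r\in\cR_l$ equals $\sum_j(rB_{l,j}^\top)B_{l,j}$, where $rB_{l,j}^\top\in\cR_{l-1}\subseteq\cV_{l-1}$. Hence $r\in\cV_l$.

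\emph{Step 4: global optimality.} We now have $E_D=\Lambda_DU_D$. Since $U_D$ is a contraction, \eqref{eq:kkt} gives
\[
\ntr{E_D}\leq\Tr\Lambda_D=\ip{E_D}{U_D}.
\]
By \eqref{eq:gap}, $W$ is a global minimizer.
\end{proof}

For fully connected networks, we may also apply the theorem to the transposed product of the weights. Hence $w_l\geq\min(w_0,c)$ suffices there, as in the unconstrained case. With weight sharing, input and output no longer play symmetric roles: the threshold $m_l$ cannot be replaced by $\min(n_l,m_l)$. We prove the following in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:sharp}
Let $k,c,D\geq2$ and $1\leq l<D$. There is a convolutional network with kernel size and stride $k$, with $w_l=m_l-1$ and $w_i=m_i$ at the other hidden layers, for which \eqref{eq:problem} has a spurious local minimizer under a square loss. For $D=2$, we can also arrange that $w_1\geq n_1$ and that the unconstrained problem has no spurious local minimizer.
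\end{proposition}

\subsection{The KKT score bounds the optimality gap}\label{ssec:score}

\begin{theorem}\label{thm:score}
For all widths and all $X\in\ball$,
\[
\alpha(X)\big(\cF(X)-\cF_{\mathrm{opt}}\big)\leq\frac{4D}{\lambda}\cS(X).
\]
In particular, every KKT point with $\alpha(X)>0$ is a global minimizer.
\end{theorem}

\begin{proof}
We may assume that $\alpha:=\alpha(X)>0$. Put $\kappa:=1/\alpha-1$ and
\[
\Gamma_l:=U_l^\top U_l,\qquad\Psi_l:=Z_l^\top Z_l=\sum_jB_{l,j}^\top\Gamma_{l-1}B_{l,j}.
\]
Then $\alpha I\preceq\Gamma_l\preceq I$ for $l<D$. Consequently $\alpha I\preceq\Psi_l\preceq I$ for all $l$, and $\Psi_1=I$. For a hidden layer $l$ and any $Y$ with $n_l$ columns,
\begin{equation}\label{eq:kappa}
\nf{Y(\Gamma_l^{-1}-I)U_l^\top}^2=\Tr\big(Y(I-\Gamma_l)^2\Gamma_l^{-1}Y^\top\big)\leq\kappa\Tr\big(Y(I-\Gamma_l)Y^\top\big).
\end{equation}

Define $J_l:=\Lambda_l^{1/2}O_lZ_l\Psi_l^{-1}$. We have $\Lambda_lO_l=G_l=E_lZ_l^\top$, and the rows of $O_l$ lie in the row space of $Z_l^\top$. Therefore
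\begin{equation}\label{eq:J}
E_l=\Lambda_l^{1/2}J_l,\qquad J_lZ_l^\top=\Lambda_l^{1/2}O_l.
\end{equation}
We follow the quantity
\[
a_l:=\Tr\big(J_l(I-\Psi_l)J_l^\top\big)=\nf{J_l}^2-\Tr\Lambda_l\geq0
\]
through the network. It starts at $a_1=0$, and its final value controls \eqref{eq:gap}:
\begin{equation}\label{eq:top}
\ntr{E_D}\leq\tfrac12\big(\Tr\Lambda_D+\nf{J_D}^2\big)=\ip{E_D}{U_D}+s_D+\tfrac12a_D.
\end{equation}
To compare $a_l$ with $a_{l+1}$, we bound $b_l:=\ip{E_l}{U_l(\Gamma_l^{-1}-I)}$ from both sides.

\emph{Upper bound from layer $l$.} Let $\bar a_l:=\Tr(J_l(I-\Gamma_l)J_l^\top)$. By \eqref{eq:J} and the third bound of Lemma~\ref{lem:polar},
\begin{equation}\label{eq:abar}
\bar a_l=a_l+\Tr\big(\Lambda_lO_l(I-W_l^\top W_l)O_l^\top\big)\leq a_l+2s_l.
\end{equation}
Equation \eqref{eq:J} also gives $J_l\Gamma_l=\Lambda_l^{1/2}O_lW_l^\top U_l$. Thus $\Lambda_l^{1/2}U_l=J_l\Gamma_l+RU_l$, where $R:=\Lambda_l^{1/2}(I-O_lW_l^\top)$. It follows that
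\begin{equation}\label{eq:upper}
b_l=\bar a_l+\ip{J_l(\Gamma_l^{-1}-I)U_l^\top}{R}\leq\bar a_l+\sqrt{2\kappa s_l\bar a_l},
\end{equation}
where the inequality uses Cauchy--Schwarz, \eqref{eq:kappa} and the second bound of Lemma~\ref{lem:polar}.

\emph{Lower bound from layer $l+1$.} Put
\[
Y_j:=J_{l+1}B_{l+1,j}^\top,\qquad R_j:=\Lambda_{l+1}^{1/2}W_{l+1,j}-Y_jU_l^\top.
\]
By \eqref{eq:B}, we have $\sum_j\Tr(Y_j(I-\Gamma_l)Y_j^\top)=a_{l+1}$. By \eqref{eq:J}, the $R_j$ are the blocks of $\Lambda_{l+1}^{1/2}(W_{l+1}-O_{l+1})$. The first bound of Lemma~\ref{lem:polar} then gives $\sum_j\nf{R_j}^2\leq2s_{l+1}$. The recursion \eqref{eq:backprop} becomes $E_l=\sum_j(Y_jU_l^\top+R_j)^\top Y_j$, so
\begin{equation}\label{eq:lower}
b_l=a_{l+1}+\sum_j\ip{R_j}{Y_j(\Gamma_l^{-1}-I)U_l^\top}\geq a_{l+1}-\sqrt{2\kappa s_{l+1}a_{l+1}},
\end{equation}
again by Cauchy--Schwarz and \eqref{eq:kappa}.

\emph{Summing over the layers.} For nonnegative numbers, $x^2-px\leq y^2+qy$ implies $x\leq p+y+q/2$. Indeed, if $x\geq p$, then $(x-p)^2\leq x^2-px\leq(y+q/2)^2$. Hence \eqref{eq:abar}--\eqref{eq:lower} give
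\[
\sqrt{a_{l+1}}\leq\sqrt{a_l}+\big(1+\tfrac12\sqrt\kappa\big)\sqrt{2s_l}+\sqrt\kappa\sqrt{2s_{l+1}}.
\]
Summing from $a_1=0$ and applying Cauchy--Schwarz twice, we get
\[
a_D\leq2\big(1+\tfrac32\sqrt\kappa\big)^2\Big(\sum_l\sqrt{s_l}\Big)^2\leq\frac{13}{2}(1+\kappa)D\sum_ls_l=\frac{13D}{2\alpha}\sum_ls_l.
\]
By \eqref{eq:gap} and \eqref{eq:top}, $\cF(X)-\cF_{\mathrm{opt}}\leq(1+\frac{13D}{4\alpha})\sum_ls_l$. The result follows from $D/\alpha\geq2$ and $\cS(X)=\lambda\sum_ls_l$.
\end{proof}

\subsection{Convergence of \muon{} to the global optimum}\label{ssec:convergence}

We use the update of \cite{CLL25}, with superscripts for time and with $\msgn$ applied to each layer:
\begin{equation}\label{eq:muon}
\begin{aligned}
M^{t+1}&=\beta_2M^t-(1-\beta_2)(\nabla\cF(X^t)+\xi^t),\\
\widetilde M^{t+1}&=\beta_1M^t-(1-\beta_1)(\nabla\cF(X^t)+\xi^t),\\
X^{t+1}&=X^t+\eta_t\big(\msgn(\widetilde M^{t+1})-\lambda X^{t+1}\big).
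\end{aligned}
\end{equation}
Here $\beta_1,\beta_2\in[0,1)$, and $\xi^t$ is the gradient noise. Let $\gamma_t:=\eta_t\lambda/(1+\eta_t\lambda)$.

\begin{theorem}\label{thm:convergence}
Under Assumption~\ref{ass:smooth}, run \eqref{eq:muon} from $X^0\in\ball$ and any $M^0$, with positive nonincreasing step sizes.
\begin{enumerate}
\item Suppose $\sum_t\eta_t^2<\infty$ and $\sum_t\eta_t\mathbb E\nf{\xi^t}<\infty$. Then, almost surely, $\cF(X^t)\to\cF_{\mathrm{opt}}$ or $\sum_t\eta_t\alpha(X^t)<\infty$.
\item Fix $\alpha>0$. Suppose $\xi^t=0$, $\gamma_t=\frac{4D\log T}{\alpha T}<1$ and $\alpha(X^t)\geq\alpha$ for all $t<T$. Then $\cF(X^T)-\cF_{\mathrm{opt}}=O(\frac{\log T}{T})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The last line of \eqref{eq:muon} is equivalent to
\[
X^{t+1}=(1-\gamma_t)X^t+\gamma_t\lambda^{-1}\msgn(\widetilde M^{t+1}).
\]
So the iterates stay in $\ball$, where $\nabla\cF$ is Lipschitz. Below, $C$ denotes constants that do not depend on time, on the step sizes or on the noise. Put
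\[
\Delta_t:=\cF(X^t)-\cF_{\mathrm{opt}},\qquad\delta_t:=\nf{M^t+\nabla\cF(X^t)}.
\]
From \eqref{eq:muon},
\begin{equation}\label{eq:tracking}
\nf{\widetilde M^{t+1}+\nabla\cF(X^t)}\leq\delta_t+\nf{\xi^t},\qquad\delta_{t+1}\leq\beta_2\delta_t+\nf{\xi^t}+C\gamma_t.
\end{equation}
Any two matrices $G,M$ of equal size satisfy $\ip G{\msgn(M)}\geq\ntr G-2\ntr{G-M}$. Combining this with smoothness, and then with Theorem~\ref{thm:score}, gives
\begin{equation}\label{eq:descent}
\Delta_{t+1}\leq\Delta_t-\frac{\gamma_t}\lambda\cS(X^t)+e_t\leq\Big(1-\frac{\gamma_t\alpha(X^t)}{4D}\Big)\Delta_t+e_t,
\end{equation}
where $e_t:=C\gamma_t(\delta_t+\nf{\xi^t}+\gamma_t)$. Multiply the second inequality in \eqref{eq:tracking} by $\gamma_{t+1}\leq\gamma_t$ and sum over $t$. This yields
\begin{equation}\label{eq:errors}
\sum_te_t\leq C\Big(\eta_0+\sum_t\eta_t^2+\sum_t\eta_t\nf{\xi^t}\Big).
\end{equation}

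In the first case, the right-hand side is almost surely finite. Then \eqref{eq:descent} shows that $\Delta_t$ converges and that $\sum_t\gamma_t\alpha(X^t)\Delta_t<\infty$. Since $\gamma_t\geq\eta_t\lambda/(1+\eta_0\lambda)$, a positive limit forces $\sum_t\eta_t\alpha(X^t)<\infty$.

In the second case, write $\gamma$ for the common value of $\gamma_t$. Then \eqref{eq:tracking} gives $e_t\leq C(\gamma\beta_2^t+\gamma^2)$. Unrolling \eqref{eq:descent} gives $\Delta_T\leq e^{-\gamma\alpha T/(4D)}\Delta_0+C\gamma/\alpha$.
\end{proof}

For fully connected networks, a condition on the initial loss rules out collapse. It plays the role of the deficiency margin of \cite{ACGH19}, but the layers need not be balanced.

\begin{corollary}\label{cor:dense}
Let $\cF(X)=\cL(X_D\cdots X_1)$, and let Assumption~\ref{ass:smooth} hold. Suppose $X^0\in\ball$ and
\[
\cF(X^0)<\min\{\cL(P):\nop P\leq\lambda^{-D},\ \rank P<\min(w_0,c)\}.
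\]
Run \eqref{eq:muon} with exact gradients and nonincreasing steps such that $\sum_t\eta_t=\infty$. If $\eta_0+\sum_t\eta_t^2$ is small enough, then $\cF(X^t)\to\cF_{\mathrm{opt}}$.
\end{corollary}

\begin{proof}
The update commutes with transposition, so we may assume that $c\geq w_0$. Take $\Xi_l=I$. Then $U_l^\top U_l\succeq U_D^\top U_D$, so $\alpha(X)\geq\sigma_{\min}(U_D)^2$. By \eqref{eq:descent} and \eqref{eq:errors}, $\sup_t\cF(X^t)$ is strictly less than the displayed minimum. The products therefore stay in a compact set of full-rank matrices, and $\inf_t\alpha(X^t)>0$. Now apply Theorem~\ref{thm:convergence}.
\end{proof}

With one output, the hypothesis says only that the initial network has lower loss than the zero predictor.

\section{Other \texorpdfstring{\lionk{}}{Lion-K} optimizers}\label{sec:converse}

The generalizations of \muon{} proposed in \cite{CLL25} replace the nuclear norm by other convex spectral functions. We show that none of them retains Theorem~\ref{thm:local} at all depths.

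Let $n\geq2$, and let $\cK:\R^{n\times n}\to\R$ be convex and even. Up to a constant, the \lionk{} objective of a fully connected network with $n\times n$ layers is
\begin{equation}\label{eq:lionk}
\cL(X_D\cdots X_1)+\sum_{l=1}^D\Omega(X_l),\qquad\Omega(X):=\frac{\cK^*(\lambda X)+\cK(0)}\lambda.
\end{equation}
The function $\Omega$ is convex, lower semicontinuous and nonnegative, and $\Omega(0)=0$. Its sublevel sets are compact, because $\cK^*(Y)\geq\nf Y-\max_{\nf Z\leq1}\cK(Z)$.

We call the depth $D$ \emph{benign} if \eqref{eq:lionk} has no spurious local minimizer of finite value for any coercive convex $\cL$ with Lipschitz gradient. Define the representation cost
\[
\rho_D(P):=\inf\Big\{\sum_l\Omega(X_l):X_D\cdots X_1=P\Big\}.
\]
The next lemma is proved in Appendix~\ref{app:proofs}. Its last step is a version of the familiar test for convexity by proximal subgradients (see \cite{Pol90}).

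\begin{lemma}\label{lem:convex}
If $D$ is benign, then $\rho_D$ is convex.
\end{lemma}

\begin{theorem}\label{thm:converse}
Suppose $\cK(Q_1XQ_2)=\cK(X)$ for all orthogonal $Q_1,Q_2$. If $\cK=\cK(0)+b\ntr\cdot$ for some $b\geq0$, then every depth is benign. Otherwise, only finitely many depths are benign.

Moreover, no depth $D\geq3$ is benign for $\cK=\frac12\nf\cdot^2$, for $\cK=\nf\cdot$, or for the entrywise $\ell_1$ norm, which corresponds to \lion{}.
\end{theorem}

\begin{proof}
If $\cK=\cK(0)+b\ntr\cdot$, then $\Omega$ is zero on the spectral ball of radius $b/\lambda$ and infinite elsewhere. For $b>0$, Theorem~\ref{thm:local} applies with $w_l=m_l=n$. The case $b=0$ is trivial.

For a general invariant $\cK$ and $t\geq0$, put $\phi(t):=\Omega(te_1e_1^\top)$ and $\psi(t):=\Omega(tI)$. Both functions are convex and nondecreasing. Let $X$ have singular values $\sigma_1\geq\dots\geq\sigma_n$. We claim that
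\begin{equation}\label{eq:sandwich}
\phi(\sigma_1)\leq\Omega(X)\leq\psi(\sigma_1),\qquad\Omega(X)\geq\psi(|\det X|^{1/n}).
\end{equation}
The first inequality holds because $\sigma_1e_1e_1^\top$ is an average of sign changes of $\diag(\sigma)$. The second holds because $\diag(\sigma)$ is a convex combination of the matrices $\sigma_1\diag(\pm1,\dots,\pm1)$. For the third, average $\diag(\sigma)$ over permutations and use the AM--GM inequality.

If $X_D\cdots X_1=s^DI$ with $s\geq0$, then the numbers $|\det X_l|^{1/n}$ have geometric mean $s$. By \eqref{eq:sandwich}, Jensen's inequality and AM--GM, we get $\rho_D(s^DI)\geq D\psi(s)$. On the other hand, $\rho_D(t^De_ie_i^\top)\leq D\phi(t)$ and $\rho_D(0)=0$. If $D$ is benign, Lemma~\ref{lem:convex} therefore gives
\begin{equation}\label{eq:test}
\psi\big((\theta/n)^{1/D}t\big)\leq\theta\phi(t)\qquad\text{for all }t\geq0\text{ and }0<\theta\leq1.
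\end{equation}

Suppose infinitely many depths are benign. Take $\theta=\frac12$ and let $D\to\infty$ along them. Lower semicontinuity gives $\phi(t)\leq\psi(t)\leq\frac12\phi(t)$, so $\phi(t)=\psi(t)\in\{0,\infty\}$. By \eqref{eq:sandwich}, $\Omega$ is zero on a closed spectral ball of finite radius and infinite elsewhere. Taking conjugates gives $\cK=\cK(0)+b\ntr\cdot$.

For the two Frobenius examples, \eqref{eq:test} with $\theta=1$ and $t=1/\lambda$ gives $n^{1-2/D}\leq1$, so $D\leq2$.

For \lion{}, rescale so that $\lambda=1$. The feasible layers are then the matrices with entries in $[-1,1]$. Their products include $(uu^\top)^D=n^{D-1}uu^\top$ for every $u\in\{\pm1\}^n$, and these products average to $n^{D-1}I$. If $D$ is benign, Lemma~\ref{lem:convex} makes $n^{D-1}I$ a feasible product too. Hadamard's inequality then gives $n^{n(D-1)}\leq n^{nD/2}$, so $D\leq2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

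On sufficiently wide linear weight-sharing networks, \muon{}'s layerwise constraints combine into a single kernel constraint, and the resulting problem has no spurious local minima. The KKT score certifies global optimality wherever the hidden features have not collapsed. Among orthogonally invariant \lionk{} optimizers, only \muon{} keeps such a landscape at every depth.

\paragraph{Limitations.} Our networks have no entrywise activation functions, and the update uses the exact matrix sign. The threshold $m_l$ is sharp for nonoverlapping convolutions with at least two outputs, but other architectures may need fewer channels. Finally, we prove that features do not collapse only in the setting of Corollary~\ref{cor:dense}. Whether \muon{} avoids all suboptimal KKT points from a random initialization remains open.

\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
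We have $G=\Lambda O$, $\Lambda OO^\top=\Lambda$ and $\Tr(\Lambda OW^\top)=\Tr\Lambda-s$. The first quantity therefore equals $\Tr(\Lambda WW^\top)-\Tr\Lambda+2s$, which is at most $2s$. Put $\mu:=\nf{\Lambda^{1/2}OW^\top}^2$. The second quantity equals $\mu-\Tr\Lambda+2s$, and the third equals $\Tr\Lambda-\mu$. Both are nonnegative, and their sum is $2s$. If $s=0$, the first two bounds give $\Lambda W=\Lambda O$ and $\Lambda=\Lambda OW^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Rescale so that $\lambda=1$. The end-to-end filters of a network with kernel size and stride $k$ satisfy $H_0=I$ and $H_i=X_i(I_k\otimes H_{i-1})$. Here $\Theta_i=I$, $n_i=w_0k^i$ and $m_i=ck^{D-i}$. Put $q:=k^{D-l}\geq2$, so that $w_l=cq-1$, and choose $w_0$ such that $n_l\geq q$.

We have $H_D=Q(I_q\otimes U)$, where $U=H_l$ and $Q\in\R^{c\times qw_l}$ is the filter of layers $l+1,\dots,D$. Theorem~\ref{thm:ball}, applied to each of the two subnetworks, shows that $(Q,U)$ ranges over all pairs of contractions. (For a subnetwork with one layer this is immediate.) The pair depends continuously on $X$, so it suffices to find a spurious local minimizer in $(Q,U)$.

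Arrange the $q$ blocks of the $i$th row of $Q$ as the rows of $Q_i\in\R^{q\times w_l}$. The $i$th output, reshaped in the same way, is $T_i=Q_iU$. Let $p$ be the last row of $Q_1$. Let $\widehat Q$ be the square matrix formed by the other $cq-1$ rows of $Q_1,\dots,Q_c$, in order. Consider the point
\[
p=0,\qquad\widehat Q=\diag\big((q-1)^{-1/2}I_{q-1},\ q^{-1/2}I_{(c-1)q}\big),\qquad U=\sum_{i<q}e_ie_i^\top.
\]
The rows of $Q$ are orthonormal, so this point is feasible. Its outputs are
\[
T_1^0=(q-1)^{-1/2}\sum_{i<q}e_ie_i^\top,\qquad T_i^0=0\quad(i\geq2).
\]
Fix $0<\epsilon<q^{-1/2}$. Take the loss $\cL(T)=\frac12\sum_i\nf{T_i-Y_i}^2$, with $Y_1=2T_1^0+\epsilon e_qe_q^\top$ and $Y_i=0$ for $i\geq2$.

Consider any nearby feasible pair, and let $u$ be the $q$th column of its matrix $U$. Expanding the square gives
\[
\cL(T)-\cL(T^0)=\tfrac12\sum_i\nf{T_i-T_i^0}^2+1-\ip{T_1}{T_1^0}-\epsilon pu.
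\]
The $q$th column of every $T_i^0$ vanishes. Hence the sum of squares is at least $|\widehat Qu|^2$, which is at least $\epsilon^2|u|^2$ near our point. Next, $\nf{Q_1}\leq1$, $U$ is a contraction, and $T_1^0$ has unit Frobenius norm and a zero last row. Hence $\ip{T_1}{T_1^0}\leq\sqrt{1-|p|^2}\leq1-\frac12|p|^2$. Altogether,
\[
\cL(T)-\cL(T^0)\geq\tfrac12\big(\epsilon|u|-|p|\big)^2\geq0,
\]
so the point is a local minimizer.

Its loss is $\frac12(1+\epsilon^2)$. Since $w_l\geq q$, we can instead take $U=\sum_{i\leq q}e_ie_i^\top$ and realize $T_1=Y_1/\nf{Y_1}$ with all other outputs zero. This has the smaller loss $\frac12(\sqrt{4+\epsilon^2}-1)^2$.

For $D=2$, take $w_0=1$, so that $w_1=ck-1\geq k=n_1$. The stacked outputs are then the product of a $ck\times w_1$ matrix and a $w_1\times k$ matrix. Without constraints, all local minimizers are global by the theorem of \cite{LvB18} stated in Section~\ref{sec:related}.
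\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Write $\rho=\rho_D$. Since $\Omega$ has compact sublevel sets, $\rho$ is lower semicontinuous, and the infimum defining it is attained whenever it is finite. Let $\bar P=\theta P'+(1-\theta)P''$, where $\theta\in[0,1]$ and both $\rho(P')$ and $\rho(P'')$ are finite. For $r>0$, choose a minimizer $P_r$ of $\rho(P)+r\nf{P-\bar P}^2$, and put $G:=2r(\bar P-P_r)$. Then
\begin{equation}\label{eq:proximal}
\rho(P)-\ip G{P-P_r}+r\nf{P-P_r}^2\geq\rho(P_r)\qquad\text{for all }P.
\end{equation}

For $0<\delta<1$, let $h_\delta(t)=t^2$ if $t\leq\delta$, and let $h_\delta(t)=2\delta t-\delta^2$ otherwise. The loss
\[
\cL_\delta(P):=-\ip G{P-P_r}+rh_\delta(\nf{P-P_r})+\max\big(\nf{P-P_r}-\delta^{-1},0\big)^2
\]
is convex and coercive, and its gradient is Lipschitz. By \eqref{eq:proximal}, an optimal factorization of $P_r$ is a local minimizer of \eqref{eq:lionk} with this loss. Since $D$ is benign, it is a global minimizer. Thus $\rho(P)+\cL_\delta(P)\geq\rho(P_r)$ for all $P$. Letting $\delta\to0$ gives
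\[
\rho(P)\geq\rho(P_r)+\ip G{P-P_r}\qquad\text{for all }P.
\]
Averaging this inequality at $P'$ and $P''$, we obtain
\[
\theta\rho(P')+(1-\theta)\rho(P'')\geq\rho(P_r)+2r\nf{\bar P-P_r}^2.
\]
Since $\rho\geq0$, this forces $P_r\to\bar P$ as $r\to\infty$. Lower semicontinuity now gives $\rho(\bar P)\leq\theta\rho(P')+(1-\theta)\rho(P'')$.
\end{proof}

\end{document}
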